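# A Short Proof of the Distributed Approximation Bound for Fractional Total Domination

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $G$ be a graph without isolated vertices, let $\Delta$ be its maximum degree, and let $k$ be a positive integer. Wang and Wang showed that a fractional total dominating set of size at most $k(1+\Delta^{1/k})\Delta^{1/k}$ times the optimum can be computed in $4k^2+O(k)$ synchronous rounds. We give a simpler proof by means of a different algorithm, which repeats a single multiplicative update. The analysis needs only Jensen's inequality and a telescoping product. It yields the ratio $\Delta^{2/k}$ in $2k^2+2k+2$ rounds when messages may carry real numbers, and twice this ratio with short integer messages. The algorithm is deterministic and does not need to know $\Delta$.

**Keywords:** distributed algorithm; total domination; linear programming relaxation; multiplicative update

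**MSC:** 05C69; 68W15; 68W25

## 1. Introduction

A set of vertices of a graph $G=(V,E)$ is *dominating* if every vertex outside it has a neighbor in it. Such sets model the placement of servers in a network [1]. If the servers must also back one another up, one asks for a *total dominating set* (TDS), in which every vertex of $G$, selected or not, has a selected neighbor [2]. A TDS exists exactly when $G$ has no isolated vertex, and we assume this throughout. A *fractional* TDS assigns nonnegative values to the vertices so that the values in each open neighborhood add up to at least 1. Its *size* is the sum of all the values.

Wang and Wang [3] proved that, for every positive integer $k$, a deterministic distributed algorithm can compute a fractional TDS of size at most

$$k\,(1+\Delta^{1/k})\,\Delta^{1/k}\cdot|TDS_{OPT}| \tag{1}$$

in $4k^2+O(k)$ rounds. Here $TDS_{OPT}$ is a minimum TDS, and the maximum degree $\Delta$ is not known to the vertices. Their method is that of Kuhn and Wattenhofer [4]. It uses two nested loops, vertex colors and an activation threshold. The proof needs an inductive invariant for each loop and a charging argument with two cases.

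We obtain the same guarantee without these devices. Every vertex holds a positive price and updates it by the same formula in every iteration. The update keeps the prices dual feasible, Jensen's inequality bounds the cost of each iterate by the sum of the prices, and a telescoping product shows that every vertex is well covered on average. In the model of [3], which puts no limit on message length, this gives the ratio $\Delta^{2/k}$ against the fractional optimum in $2k^2+2k+2$ rounds. Both bounds improve on those of [3]. As in [3], the output is fractional.

Section 2 reviews earlier work and identifies the ideas that we borrow. Section 3 fixes the model and the linear programs. Section 4 contains the algorithm and the whole proof, and Section 5 concludes. Theorem 2 of [3] is worded as a statement about the particular algorithm of that paper, so Appendix A also verifies (1) for that algorithm. Section 4 does not use the appendix.

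## 2. Related Work

Total domination was introduced by Cockayne, Dawes and Hedetniemi [2], and is surveyed by Henning and Yeo [5]. The hardness of approximating it in graphs of bounded degree was studied by Chlebík and Chlebíková [6].

The closest predecessor of [3] is the work of Kuhn and Wattenhofer [4], who obtained the ratio $O(k\Delta^{2/k})$ in $O(k^2)$ rounds for fractional domination. Dory, Ghaffari and Ilchi [7] reached the same order in expectation for integral domination, as did Ji, Pai and Pemmaraju [8]. All of these algorithms imitate the greedy rule with two nested loops.

Kuhn, Moscibroda and Wattenhofer [9] treated general covering and packing programs, again with nested loops. Their result gives the ratio $\Delta^{O(1/k)}$ in $O(k^2)$ rounds, so the removal of the factor $k$ from (1) is not new in itself. Li, Ouyang and Wang [10] gave a simpler algorithm with a single loop. For the present problem it takes $O(\Delta\log\Delta/\varepsilon^2)$ rounds to reach the ratio $1+\varepsilon$, so its round count grows with $\Delta$.

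Another line of work applies first-order optimization methods to covering and packing programs; see Allen-Zhu and Orecchia [11], Diakonikolas and Orecchia [12], and Diakonikolas and Kornowski [13]. The iteration bounds stated there depend on the size of the instance.

Several of our ingredients come from earlier work. In [12], the covering variables are high powers of the packing loads and are averaged over time, as they are here. That algorithm uses small truncated gradient steps, which we do not need. Averaging a multiplicative fixed-point iteration and bounding the average through a telescoping product is the method of Cohen, Cousins, Lee and Yang [14] for the John ellipsoid. The form of our update was suggested by the Arimoto–Blahut algorithm [15,16] and the Lewis weight iteration of Cohen and Peng [17]. The final local rescaling follows [9]. We have not seen the update (3) below, or its analysis, applied to this problem before.

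## 3. Preliminaries

The graph $G=(V,E)$ is finite and simple, and has no isolated vertex. We write $N(v)$ for the open neighborhood of $v$ and $\delta(v)=|N(v)|$ for its degree. Communication is synchronous: in one round, each vertex may send a message to each of its neighbors. Initially a vertex knows only $k$ and its own degree. As in [3], the vertices may compute with real numbers and transmit them. Remark 1 removes the need for long messages.

The relaxation of the minimum TDS problem is

$$LP_{MTDS}:\qquad \text{minimize } \sum_{v\in V}x_v\quad\text{s.t.}\quad \sum_{v\in N(u)}x_v\ge 1\ \ (u\in V),\qquad x\ge 0,$$

and its dual is

$$DLP_{MTDS}:\qquad \text{maximize } \sum_{u\in V}y_u\quad\text{s.t.}\quad \sum_{u\in N(v)}y_u\le 1\ \ (v\in V),\qquad y\ge 0.$$

Let $x^*$ be an optimal solution of $LP_{MTDS}$ and let $OPT$ be its size. The indicator vector of a TDS is feasible, so $OPT\le|TDS_{OPT}|$. Every feasible solution $y$ of $DLP_{MTDS}$ satisfies

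$$\sum_{u}y_u\le\sum_u y_u\sum_{v\in N(u)}x^*_v=\sum_v x_v^*\sum_{u\in N(v)}y_u\le OPT. \tag{2}$$

## 4. Algorithm for the TDS Problem

Think of $y_u$ as the price that $u$ offers for being covered. Each vertex $v$ responds with a value $x_v$, the $k$-th power of the total price in its neighborhood. Each vertex $u$ then measures its coverage $c_u$. Its price falls if $c_u>1$ and rises if $c_u<1$. At the end, the responses are added up and rescaled locally.

---

**Algorithm 1** Approximating $LP_{MTDS}$ by a multiplicative update

**Input:** A graph $G$ without isolated vertices and a positive integer $k$.

**Output:** A fractional TDS $\hat x$.

1. Set $L:=k(k+1)$, and $y_u^{(0)}:=1$ for every $u\in V$.
2. For $t=0,1,\dots,L$, compute at all vertices, in this order,

$$x_v^{(t)}:=\Big(\sum_{u\in N(v)}y_u^{(t)}\Big)^{k},\qquad c_u^{(t)}:=\sum_{v\in N(u)}x_v^{(t)},\qquad y_u^{(t+1)}:=\frac{y_u^{(t)}}{\big(c_u^{(t)}\big)^{1/k}}. \tag{3}$$

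3. Set $X_v:=\sum_{t=1}^{L}x_v^{(t)}$ and $C_u:=\sum_{t=1}^{L}c_u^{(t)}$.
4. Output $\hat x_v:=X_v\big/\min_{u\in N(v)}C_u$.

---

No neighborhood is empty, so all these quantities are positive and every division is defined.

Table 1 shows a run on the path $v_1v_2v_3v_4$ with $k=1$. The output is $(\frac{130}{491},1,1,\frac{130}{491})$. Its size is about $2.53$, and the optimum is 2.

**Table 1.** Values at $(v_1,v_2)$. The values at $(v_4,v_3)$ are the same.

| $t$ | $y^{(t)}$ | $x^{(t)}$ | $c^{(t)}$ |
|---|---|---|---|
| 0 | $(1,\ 1)$ | $(1,\ 2)$ | $(2,\ 3)$ |
| 1 | $(1/2,\ 1/3)$ | $(1/3,\ 5/6)$ | $(5/6,\ 7/6)$ |
| 2 | $(3/5,\ 2/7)$ | $(2/7,\ 31/35)$ | $(31/35,\ 41/35)$ |

The analysis consists of three short lemmas. In the first two proofs, $x,y,c$ are the values with index $t-1$, and $x',y'$ are those with index $t$. We put $s_v=\sum_{u\in N(v)}y_u$, so that $x_v=s_v^k$.

**Lemma 1.** *For $1\le t\le L+1$, the vector $y^{(t)}$ is feasible for $DLP_{MTDS}$. In particular, $y_u^{(t)}\le 1$ for every $u$.*

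**Proof of Lemma 1.** If $u\in N(v)$, then $c_u\ge x_v=s_v^k$, so $y'_u\le y_u/s_v$. Summing over $u\in N(v)$ gives $\sum_{u\in N(v)}y_u'\le 1$. The last assertion holds because every vertex has a neighbor. $\square$

**Lemma 2.** *For $1\le t\le L$, we have $\sum_v x_v^{(t)}\le\Delta^{1/k}\sum_u y_u^{(t)}$.*

**Proof of Lemma 2.** The weights $y_u/s_v$, for $u\in N(v)$, add up to 1. Jensen's inequality for the convex function $z^k$ gives

$$x'_v=s_v^k\Big(\sum_{u\in N(v)}\frac{y_u}{s_v}\,c_u^{-1/k}\Big)^{k}\le s_v^{k-1}\sum_{u\in N(v)}\frac{y_u}{c_u}.$$

Jensen's inequality for the concave function $z^{1-1/k}$ gives

$$\sum_{v\in N(u)}s_v^{k-1}=\sum_{v\in N(u)}x_v^{1-1/k}\le\delta(u)\Big(\frac{c_u}{\delta(u)}\Big)^{1-1/k}\le\Delta^{1/k}c_u^{1-1/k}.$$

Sum the first inequality over $v$ and apply the second:

$$\sum_v x'_v\le\sum_u\frac{y_u}{c_u}\sum_{v\in N(u)}s_v^{k-1}\le\Delta^{1/k}\sum_u\frac{y_u}{c_u^{1/k}}=\Delta^{1/k}\sum_u y_u'.\qquad\square$$

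A price starts at 1 and never exceeds 1. Hence a vertex cannot remain poorly covered for long, as the next lemma shows.

**Lemma 3.** *For every vertex $u$, we have $C_u\ge L\,\Delta^{-1/k}$.*

**Proof of Lemma 3.** By (3) and Lemma 1,

$$\prod_{t=0}^{L}c_u^{(t)}=\Big(\frac{y_u^{(0)}}{y_u^{(L+1)}}\Big)^{k}\ge 1.$$

The first factor is $c_u^{(0)}=\sum_{v\in N(u)}\delta(v)^k\le\Delta^{k+1}$. By the inequality of arithmetic and geometric means,

$$\frac{C_u}{L}\ge\Big(\prod_{t=1}^{L}c_u^{(t)}\Big)^{1/L}\ge\Delta^{-(k+1)/L}=\Delta^{-1/k}.\qquad\square$$

Feasibility, the approximation ratio and the round count now follow in turn. In the three theorems, $G$ is any graph without isolated vertices and $k$ is any positive integer.

**Theorem 1.** *The output $\hat x$ of Algorithm 1 is a fractional TDS of $G$.*

**Proof of Theorem 1.** If $v\in N(u)$, then $\hat x_v\ge X_v/C_u$. Moreover, $\sum_{v\in N(u)}X_v=C_u$. Hence $\sum_{v\in N(u)}\hat x_v\ge1$. $\square$

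**Theorem 2.** *The output of Algorithm 1 satisfies*

$$\sum_v\hat x_v\le\Delta^{2/k}\cdot OPT\le k(1+\Delta^{1/k})\Delta^{1/k}\cdot|TDS_{OPT}|.$$

**Proof of Theorem 2.** By Lemmas 1 and 2 and inequality (2), each of $x^{(1)},\dots,x^{(L)}$ has size at most $\Delta^{1/k}\,OPT$. Lemma 3 then gives

$$\sum_v\hat x_v\le\frac{\Delta^{1/k}}{L}\sum_{t=1}^{L}\sum_v x_v^{(t)}\le\Delta^{2/k}\cdot OPT.$$

The second inequality of the theorem holds because $OPT\le|TDS_{OPT}|$. $\square$

**Theorem 3.** *With real-valued messages, Algorithm 1 takes $2k^2+2k+2$ communication rounds.*

**Proof of Theorem 3.** Each vertex knows $x_v^{(0)}=\delta(v)^k$, so iteration $0$ takes one round. Each later iteration takes one round to send $y^{(t)}$ and one to send $x^{(t)}$. One last round sends the numbers $C_u$. The total is $2L+2$. $\square$

This completes the proof of the result stated in the Introduction.

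**Remark 1 (short messages).** Let $\beta=2^{1/4}$, and round all messages to integer powers of $\beta$ as follows. Vertex $v$ sends $x_v^{(t)}$ rounded up. Vertex $u$ adds the numbers it receives and rounds up again, obtaining $\tilde c_u^{(t)}\in[c_u^{(t)},\beta^2c_u^{(t)}]$. It uses $\tilde c_u^{(t)}$ to update its price, so $(y_u^{(t)})^k$ is always a power of $\beta$. In place of $C_u$ it sends $\tilde C_u$, the number $\beta^{-2}\sum_{t=1}^L\tilde c_u^{(t)}$ rounded down.

The proofs of Lemmas 1 and 2 apply with $\tilde c_u$ in place of $c_u$, since they need only $\sum_{v\in N(u)}x_v\le\tilde c_u$. Theorem 1 holds because $\tilde C_u\le C_u$. Since $L\ge2$, the proof of Lemma 3 gives

$$\tilde C_u\ge\beta^{-3}L\,(\beta^2\Delta^{k+1})^{-1/L}\ge\tfrac12L\,\Delta^{-1/k}.$$

The ratio is therefore at most $2\Delta^{2/k}$, which is within (1) for $k\ge2$. For $k=1$, the vector $x\equiv1$ already meets (1) without communication, by (2) applied to $y\equiv1/\Delta$.

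Finally, for $t\ge1$ Lemma 1 gives $x_v^{(t)}\le1$ and $\tilde c_u^{(t)}\le2\Delta$, while $\tilde c_u^{(0)}\le(2\Delta)^{k+1}$. Hence $(2\Delta)^{-(k+t)}\le(y_u^{(t)})^k\le x_v^{(t)}\le1$ for $t\ge1$ and $v\in N(u)$. Each message can thus be sent as a single integer exponent of absolute value $O(k^2\log(2\Delta))$.

## 5. Conclusions

On graphs without isolated vertices, the guarantee of Wang and Wang for fractional total domination follows from one multiplicative update, with a smaller ratio and fewer rounds. The ratio $\Delta^{2/k}$ has two separate sources. One factor $\Delta^{1/k}$ comes from comparing two power means over a neighborhood. The other comes from spreading the initial coverage, which is at most $\Delta^{k+1}$, over $k(k+1)$ iterations. It would be interesting to know whether a different update can reach the ratio $\Delta^{O(1/k)}$ in $o(k^2)$ rounds.

## Abbreviations

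| | |
|---|---|
| TDS | Total dominating set |
| $TDS_{OPT}$ | A TDS of minimum size |
| $LP_{MTDS}$, $DLP_{MTDS}$ | The relaxation of the minimum TDS problem and its dual |
| $OPT$ | The optimal value of $LP_{MTDS}$ |

## Appendix A

We verify (1) for the algorithm of [3] itself. The argument is a condensed form of the one in [3,4], and we claim no new idea in it.

That algorithm starts from $x=0$. A vertex $u$ is *white* while $\sum_{v\in N(u)}x_v<1$, and $d(v)$ is the current number of white neighbors of $v$. There are phases $h=k-1,\dots,0$, each with steps $m=k-1,\dots,0$. At the start of a phase, $\tau(v)$ is fixed as the maximum of $d(w)$ over all $w\in N(u)$ with $u\in N(v)$. In particular, $\tau(v)\ge d(v)$.

In a step, $v$ is *active* if $\tau(v)\ge1$ and $d(v)\ge\tau(v)^{h/(h+1)}$. Let $a(u)$ be the number of active neighbors of $u$ if $u$ is white, and $0$ otherwise. Each active $v$ computes $b(v)=\max_{u\in N(v)}a(u)\ge1$ and sets

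$$x_v:=\max\{x_v,\ b(v)^{-m/(m+1)}\}.$$

A step takes four rounds and computing $\tau$ takes two, for a total of $4k^2+O(k)$.

**Proposition A1.** *On a graph without isolated vertices, this algorithm returns a fractional TDS of size at most $k(1+\Delta^{1/k})\Delta^{1/k}\cdot OPT$.*

**Proof of Proposition A1.** Put $q=\Delta^{1/k}$. The numbers $d(v)$ never increase, and the numbers $a(u)$ do not increase within a phase. We claim that, in step $m$ of phase $h$, all vertices satisfy

$$a(u)\le q^{m+1},\qquad \tau(v)\le q^{h+1}.$$

The first bound is trivial for $m=k-1$. If it holds in step $m$, then every active vertex ends that step with $x_v\ge q^{-m}$. Every $u$ with $a(u)\ge q^m$ therefore ceases to be white, which gives the bound for the next step.

The second bound is trivial for $h=k-1$. If it holds in phase $h$, then every $v$ with $d(v)\ge q^h$ in step $0$ is active and sets $x_v\ge1$, after which $d(v)=0$. The phase therefore ends with $d(v)<q^h$ for all $v$. This gives the bound for the next phase. For $h=0$, it shows that no white vertex remains, so the output is feasible.

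Now fix a phase. Using the values at its start, put $y_u=1/\max_{w\in N(u)}d(w)$ for white $u$, and $y_u=0$ otherwise. This vector is feasible for $DLP_{MTDS}$. In any step of the phase, an active vertex $v$ satisfies

$$\sum_{\text{white }u\in N(v)}y_u\ge\frac{d(v)}{\tau(v)}\ge\tau(v)^{-1/(h+1)}\ge\frac1q.$$

Only active vertices increase their values. Hence the phase increases $\sum_vx_v$ by at most $q\sum_uy_ug_u$, where $g_u$ is the total increase of $\sum_{v\in N(u)}x_v$ over the steps of the phase that begin with $u$ white.

All of these steps except the last contribute less than 1 to $g_u$ in total. The last contributes at most $a(u)^{1/(m+1)}\le q$, because $b(v)\ge a(u)$ for each of the $a(u)$ active neighbors $v$ of $u$. Thus $g_u\le1+q$. By (2), each of the $k$ phases costs at most $q(1+q)\,OPT$. $\square$
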